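# A Short Convergence Proof for Gradient Descent Adaptive PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the theorem of Chatterjee, Kang, and Roychowdhury on the almost sure convergence of Xu's LMSER algorithm for principal component analysis (PCA). The proof rests on an explicit convex Lyapunov function, whose decrease on an entire half-space follows from the Cauchy–Schwarz inequality. This function gives boundedness and convergence together, one column at a time. No stochastic approximation theorem is quoted, the iterates are never compared with a continuous trajectory, and no analysis of equilibrium points is needed. The printed theorem omits a condition on the dependence between observations, which its proof inherits from Ljung. We show that the statement fails without such a condition, and we work with one that covers Ljung's model. Brief proofs of the accompanying landscape and boundedness theorems are also included.**

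***Index Terms*—Adaptive principal component analysis, LMSER algorithm, Lyapunov function, stochastic approximation.**

## I. Introduction

ADAPTIVE algorithms for principal component analysis (PCA) estimate the $p$ leading eigenvectors of a positive definite matrix $A\in\Re^{n\times n}$ from a sequence of observations $\{A_k\}$. Chatterjee, Kang, and Roychowdhury [2] obtain several such algorithms from the objective functions

$$J_i=-2w_i^TAw_i+w_i^TAw_i\,w_i^Tw_i+2\sum_{j<i}w_i^Tw_j\,w_j^TAw_i,\qquad i=1,\dots,p. \tag{1}$$

Their convergence analysis concerns the gradient descent version, which coincides with the least mean square error reconstruction (LMSER) rule of Xu [19]:

$$W_{k+1}=W_k+\eta_k\,h(W_k,A_k). \tag{2}$$

Here $W_k=[w_k^1\ \cdots\ w_k^p]$, the $\eta_k$ are scalar gains, and for $W=[w_1\ \cdots\ w_p]$ the $i$th column of $h(W,B)$ is

$$h_i(W,B)=2Bw_i-\sum_{j\le i}\left(w_jw_j^TB+Bw_jw_j^T\right)w_i. \tag{3}$$

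The associated ordinary differential equation (ODE) is

$$dW/dt=h(W,A). \tag{4}$$

Let $W^*$ consist of the $p$ leading unit eigenvectors, in order and with any signs. Its *domain of attraction* $D(W^*)$ is the set of initial values from which the solution of (4) tends to $W^*$. The main result of [2], Theorem 4, states that $W_k\to W^*$ with probability one (w.p. 1) if $W_k$ returns infinitely often to a compact subset of $D(W^*)$. Our purpose is to prove this directly.

### A. Earlier Methods of Convergence Analysis

The first method is that of [2]. The equilibrium points are classified, their stability is read from Hessians, and convergence is then taken from Ljung's general theorem [11]. Most of the work lies in that theorem, whose proof uses a converse Lyapunov theorem and estimates of the iterates over long blocks of steps.

The second method replaces Ljung's theorem by the results of Kushner and Clark [9] or Benaïm [1]. One interpolates the iterates, shows that they follow solutions of the ODE on finite time intervals, and combines this with the stability analysis of $W^*$.

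The third method stays in discrete time, as in Kulkarni and Horn [8] and Delyon [3]. It requires a Lyapunov function, or a comparable inequality for the mean field, as an input. The field $h$ is not a gradient for $p>1$, and $D(W^*)$ is defined only implicitly, so this input is the obstacle.

The closest work on the field (3) itself is by Gao, Li, and Lu [4], who study (2) with a constant matrix and classify its fixed points. For a closely related deterministic iteration they prove convergence from almost every starting point in a bounded region [5]. They use induction on the columns, a separate boundedness lemma, angle and length estimates or energy estimates, and the stable manifold theorem. Ryu *et al.* [16] describe the update as a symmetrized form of Sanger's rule. Induction on the columns already appears in Sanger's analysis [17].

We combine this induction with the third method. The contribution is the Lyapunov function (6), together with the observation that the hypothesis on $D(W^*)$ is needed only to fix the sign of one coordinate in each column. Beyond calculus and elementary inequalities, the convergence proof uses two facts: a polynomial ODE has unique solutions, and a nonnegative supermartingale has a finite limit w.p. 1.

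### B. Outline of the Study

Section II introduces the Lyapunov function. Section III states the landscape results, fixes the assumptions on the data, and proves convergence. Theorems 1–4 are numbered as in [2]. The complete convergence proof consists of Lemmas 1–3 and the short argument following Theorem 4. It does not use Theorems 1–3, which are proved in the Appendix for completeness.

## II. Derivation of Lyapunov Function

*Assumption A1:* The real symmetric matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, of which the first $p$ are simple.

Let $\phi_1,\dots,\phi_n$ be corresponding orthonormal eigenvectors, with any choice of signs. Fix $i\le p$. Denote by $f(w,B)$ the value of $h_i(W,B)$ when $w_j=\phi_j$ for $j<i$ and $w_i=w$. Thus $f$ is polynomial in $w$ and *linear* in $B$. Write

$$w=\sum_r a_r\phi_r,\qquad \sigma=\sum_r a_r^2,\qquad \tau=\sum_r\lambda_ra_r^2 .$$

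Then (3) gives

$$\phi_r^Tf(w,A)=a_r\,(2\theta_r\lambda_r-\lambda_r\sigma-\tau), \tag{5}$$

where $\theta_r=0$ for $r<i$ and $\theta_r=1$ for $r\ge i$. On the half-space $H_i=\{w: a_i>0\}$ define

$$V(w)=\frac12\sum_r\max\left(\frac{\lambda_r}{\lambda_i},\frac{\lambda_i}{\lambda_r}\right)a_r^2-\log a_i-\frac12 . \tag{6}$$

The function $(a_i^2-1)/2-\log a_i$ is nonnegative, vanishes only at $a_i=1$, and tends to infinity at $0$ and at $\infty$. Hence $V\ge0$, its only zero is $\phi_i$, and the sets $\{V\le b\}$ are compact subsets of $H_i$.

*Lemma 1:* Under A1, $\nabla V(w)^Tf(w,A)<0$ for every $w\in H_i$ other than $\phi_i$.

*Proof:* Rescaling $A$ leaves $V$ unchanged, so we may take $\lambda_i=1$. Put $m_r=\max(1,\lambda_r)$ and $u=\sum_r m_ra_r^2$. The weights in (6) are then $m_r^2/\lambda_r$, and (5) gives

$$\nabla V^Tf=2\sum_{r\ge i}a_r^2-\sigma\sum_r m_r^2a_r^2-\tau\sum_r\frac{m_r^2}{\lambda_r}a_r^2-2+(\sigma+\tau).$$

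The first term is at most $2u$. By the Cauchy–Schwarz inequality, each of the two products is at least $u^2$. Since $1+\lambda_r=2m_r-|\lambda_r-1|$, we also have $\sigma+\tau=2u-\sum_r|\lambda_r-1|a_r^2$. Therefore

$$\nabla V^Tf\le-2(u-1)^2-\sum_r|\lambda_r-1|\,a_r^2 . \tag{7}$$

As $\lambda_i$ is simple, the right side vanishes only if $a_r=0$ for $r\ne i$ and $a_i=1$. ■

### A. Similarities with Other Lyapunov Functions

In the variables $a_r^2$, the flow defined by (5) is a Lotka–Volterra system. Function (6) has the linear-minus-logarithmic form introduced for such systems by Volterra; see Goh [6]. A quadratic and a logarithm also appear together in the information criteria for PCA studied by Plumbley [14] and by Miao and Hua [13]. There the logarithm is applied to $w^TAw$, and every unit eigenvector is a critical point. In (6) it is applied to $\phi_i^Tw$. All unwanted equilibrium points then lie outside the domain of $V$, and the weights make (7) valid on the whole of that domain.

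## III. Convergence Analysis

### A. Landscape of Objective Functions (1)

Since $h_i(W,A)=-\frac12\nabla_{w_i}J_i$, the landscape results of [2] can be read from (5). Compare also [4, Theorem 3.2].

*Theorem 1:* Under A1, $W$ is an equilibrium point of (4) if and only if its nonzero columns are orthonormal eigenvectors of $A$. At these points $\nabla_{w_j}J_i=0$ for all $i,j$.

*Proof:* See Appendix A.

*Theorem 2:* Under A1, if $w_j=\pm\phi_j$ for $j<i$, then $J_i$ attains its global minimum over $w_i$ exactly at $\pm\phi_i$. The points $W^*=[\pm\phi_1\ \cdots\ \pm\phi_p]$ are asymptotically stable for (4), and every other equilibrium point is unstable.

*Proof:* See Appendix B.

### B. Assumptions on Observations and Gains

As printed, [2] asks only that the $A_k$ be bounded, symmetric, and nonnegative definite, with $E[A_k]\to A$. Its proof applies Ljung's theorem, in which the observations are also generated from independent inputs by a stable linear filter.

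Some condition of this kind is indispensable. Take $n=p=1$, $w_0=1/2$, and $\eta_k=1/(k+8)$. Toss one fair coin, and according to the outcome set $A_k=0$ for all $k$ or $A_k=2$ for all $k$. Then $E[A_k]=A=1$ and $D(1)=(0,\infty)$. The update $w\mapsto w+2\eta_kA_kw(1-w^2)$ is nondecreasing on $[1/2,1]$, fixes $1$, and is at least $w$ there. So $w_k$ stays in the compact set $[1/2,1]$, and all the printed hypotheses hold. Yet with probability $1/2$ we have $w_k=1/2$ for every $k$.

We therefore make the condition on dependence explicit.

*Assumption A2:* The $A_k$ are symmetric, bounded in norm by a constant $L$, and adapted to a filtration $\{\mathcal F_k\}$ for which

$$\inf_{m\ge0}\ \limsup_{k\to\infty}\ \big\|E[A_k\mid\mathcal F_{k-m}]-A\big\|=0\quad\text{w.p. 1}. \tag{8}$$

We take $\mathcal F_k$ to be trivial for $k<0$. For bounded observations, (8) holds in each of the following cases.

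1) *Independent observations with $E[A_k]\to A$.* Take $m=1$. More generally, it suffices that $E[A_k\mid\mathcal F_{k-1}]\to A$ w.p. 1.

2) *Observations with $A_k\to A$ w.p. 1.* Take $m=0$. This includes the sample correlation matrices of stationary ergodic data, which is model (36) of [2] with $\beta=1$.

3) *Ljung's model with $E[A_k]\to A$.* Here $A_k=F_k(\xi_k)$ and $\xi_k=C\xi_{k-1}+e_k$, with $\xi_0$ fixed. The $e_k$ are independent and uniformly bounded, $C$ has spectral radius less than one, and the $F_k$ are uniformly Lipschitz on bounded sets. Let $\mathcal F_k$ be generated by $e_1,\dots,e_k$. The matrix $F_k(\xi_k-C^m\xi_{k-m})$ is independent of $\mathcal F_{k-m}$ and differs from $A_k$ by $O(\|C^m\|)$. Hence $E[A_k\mid\mathcal F_{k-m}]-E[A_k]=O(\|C^m\|)$ uniformly in $k$, which gives (8).

*Assumption A3:* The gains are positive numbers with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^\rho<\infty$ for some $\rho>1$.

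This is weaker than the assumption in [2], which also requires decreasing gains and a bound on $\eta_k^{-1}-\eta_{k-1}^{-1}$.

The boundedness result of [2] takes the following explicit form.

*Theorem 3:* Let the $A_k$ be symmetric and nonnegative definite with $\|A_k\|\le L$, and let $\alpha\ge\max(3,\|w_0^1\|^2)$. If $0<\eta_k\le1/(L(\alpha-1))$ for all $k$, then $\|w_k^1\|^2\le\alpha$ for all $k$.

*Proof:* See Appendix C.

### C. Convergence of Gradient Descent Algorithm (2)

By A3, $\eta_k\to0$. After discarding finitely many steps we may assume $\eta_k\le1$. Define the running average of the observation errors by

$$N_0=0,\qquad N_{k+1}=(1-\eta_k)N_k+\eta_k(A_k-A). \tag{9}$$

Such averages are used in the sample-path analysis of Wang, Chong, and Kulkarni [18]. Probability enters our proof only through the following law of large numbers. Its proof uses the telescoping device of McLeish [12] and the supermartingale device of Robbins and Siegmund [15].

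*Lemma 2:* Under A2 and A3, $N_k\to0$ w.p. 1.

*Proof:* The averaging in (9) is linear. Since $\sum\eta_k=\infty$, it does not increase the upper limit of the norm of a sequence. For each $m$,

$$A_k-A=\big(E[A_k\mid\mathcal F_{k-m}]-A\big)+\sum_{l=0}^{m-1}\big(E[A_k\mid\mathcal F_{k-l}]-E[A_k\mid\mathcal F_{k-l-1}]\big).$$

For fixed $l$, each entry of the $l$th summand is a bounded martingale difference sequence in $k$. By (8), it suffices to show that $y_k\to0$ w.p. 1 when $y_0=0$ and $y_{k+1}=(1-\eta_k)y_k+\eta_kd_k$ for such a scalar sequence $\{d_k\}$.

Take an even integer $q\ge2\rho$ and put $v=(1-\eta_k)y_k$. In the binomial expansion of $y_{k+1}^q$, the term linear in $d_k$ has conditional mean zero. Using $\eta_k^j\le\eta_k^{1+j/2}$ for $j\ge2$ and then Young's inequality, we obtain constants $c,c'$ such that

$$\begin{aligned}E[y_{k+1}^q\mid\text{past}]&\le v^q+c\,\eta_k\sum_{j=2}^q\eta_k^{j/2}|v|^{q-j}\\&\le(1+\eta_k)v^q+c'\eta_k^{1+q/2}\ \le\ (1-\eta_k)y_k^q+c'\eta_k^\rho .\end{aligned}$$

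Thus $y_k^q+\sum_{j<k}\eta_jy_j^q+c'\sum_{j\ge k}\eta_j^\rho$ is a nonnegative supermartingale, and has a finite limit w.p. 1. It follows that $\sum\eta_ky_k^q<\infty$ and that $y_k^q$ converges. The limit is zero because $\sum\eta_k=\infty$. ■

From now on we fix a sample path on which $\{A_k\}$ is bounded and $N_k\to0$. The next lemma removes the noise by a small change of variable, an instance of the perturbed state method [10], and then applies Lemma 1.

*Lemma 3:* Assume A1 and A3, and let $i\le p$. Suppose that $w_k^j\to\phi_j$ for all $j<i$, and that $\{w_k^i\}$ has a cluster point in $H_i$. Then $w_k^i\to\phi_i$.

*Proof:* Write $w_k$ for $w_k^i$. Choose $b$ greater than the value of $V$ at the cluster point. Let $K=\{V\le b\}$, and choose $R$ so that $\|w\|\le R-1$ on $K$. Since the earlier columns converge, along the indices with $\|w_k\|\le R$ we have

$$w_{k+1}-w_k=\eta_k\big[f(w_k,A_k)+o(1)\big]=O(\eta_k). \tag{10}$$

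Put $z_k=w_k-f(w_k,N_k)$ if $\|w_k\|\le R$, and $z_k=w_k$ otherwise. Then $z_k-w_k\to0$. The cluster point is interior to $K$, so $z_k\in K$ infinitely often.

Consider large $k$ with $z_k\in K$; all error terms below are uniform over these $k$. Both $w_k$ and, by (10), $w_{k+1}$ have norm at most $R$. By (9), (10), and the linearity of $f$ in its second argument,

$$\begin{aligned}f(w_{k+1},N_{k+1})-f(w_k,N_k)&=f(w_k,N_{k+1}-N_k)+O(\eta_k\|N_{k+1}\|)\\&=\eta_k\big[f(w_k,A_k)-f(w_k,A)+o(1)\big].\end{aligned}$$

Subtracting this from (10) gives $z_{k+1}-z_k=\eta_k[f(z_k,A)+o(1)]$. Since $K$ is a compact subset of $H_i$, where $V$ is smooth, we get $z_{k+1}\in H_i$ and

$$V(z_{k+1})=V(z_k)+\eta_k\big[\nabla V(z_k)^Tf(z_k,A)+o(1)\big]. \tag{11}$$

Fix $0<\varepsilon<b/2$. By Lemma 1, there is $\delta>0$ with $\nabla V^Tf\le-2\delta$ on the compact set $\{\varepsilon\le V\le b\}$. Applying (11) separately when $V(z_k)\ge\varepsilon$ and when $V(z_k)<\varepsilon$, we find that for all large $k$ with $z_k\in K$,

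$$V(z_{k+1})\le\max\{V(z_k)-\delta\eta_k,\ 2\varepsilon\}. \tag{12}$$

In particular $z_{k+1}\in K$, so (12) holds for every sufficiently large $k$. Since $\sum\eta_k=\infty$, the value $V(z_k)$ eventually enters $[0,2\varepsilon]$ and stays there. Hence $V(z_k)\to0$, so $z_k\to\phi_i$ and $w_k\to\phi_i$. ■

*Theorem 4:* Assume A1–A3. Suppose that, w.p. 1, the iterates of (2) return infinitely often to a compact subset of $D(W^*)$ for one of the points $W^*=[\pm\phi_1\ \cdots\ \pm\phi_p]$. Then $W_k\to W^*$ w.p. 1. The signs and the compact set may depend on the sample path.

*Proof:* By Lemma 2, it suffices to treat a path as above on which the recurrence hypothesis holds. Choose the signs of the eigenvectors so that $W^*=[\phi_1\ \cdots\ \phi_p]$. By compactness, $\{W_k\}$ has a cluster point $\overline W\in D(W^*)$. Let $W(t)$ solve (4) with $W(0)=\overline W$, so that $W(t)\to W^*$.

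Suppose inductively that $w_k^j\to\phi_j$ for all $j<i$. Then the first $i-1$ columns of $\overline W$ are $\phi_1,\dots,\phi_{i-1}$. By (3), these columns obey a closed system of equations and start at an equilibrium of it, so they are constant in $t$. By (5), the coordinate $a_i(t)=\phi_i^Tw_i(t)$ therefore satisfies

$$a_i(t)=a_i(0)\exp\int_0^t\big(2\lambda_i-\lambda_i\sigma(s)-\tau(s)\big)\,ds .$$

Since $a_i(t)\to1$, we must have $a_i(0)>0$. Thus the $i$th column of $\overline W$ is a cluster point of $\{w_k^i\}$ in $H_i$, and Lemma 3 gives $w_k^i\to\phi_i$. ■

## IV. Concluding Remarks

Inequality (7) takes the place of the classification of equilibrium points, the Hessian computations, and the converse Lyapunov or trajectory-tracking arguments of the earlier methods. Boundedness and convergence both follow from the one-step estimate (12).

The argument also gives more than Theorem 4. First, Lemma 3 yields a criterion that does not mention the ODE. Almost surely, $W_k\to W^*$ if and only if each sequence $\{w_k^i\}$ has a cluster point whose inner product with the $i$th column of $W^*$ is positive. Second, A2 is used only to ensure that $\{A_k\}$ is bounded and $N_k\to0$ along the sample path. Both hold whenever $A_k\to A$. The result therefore also covers sample correlation matrices of unbounded data, such as the stationary Gaussian sequences in the experiments of [2].

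As in [2], recurrence remains a hypothesis. We make no claim that the noise always drives the iterates away from the unstable equilibrium points.

## Appendix

### A. Proof of Theorem 1

We use induction on the columns. Suppose the nonzero vectors among $w_1,\dots,w_{i-1}$ are orthonormal eigenvectors, and extend them to an orthonormal eigenbasis. In this basis (5) holds for $h_i(W,A)$, with $\theta_r=0$ for the basis vectors already used and $\theta_r=1$ for the others.

Let $h_i=0$ and $w_i\ne0$. Then $\tau>0$, so $a_r\ne0$ forces $\theta_r=1$ and $\lambda_r(2-\sigma)=\tau$. All such $r$ therefore share one eigenvalue $\lambda$. Then $\tau=\lambda\sigma$, which gives $\sigma=1$. Thus $w_i$ is a unit eigenvector orthogonal to the earlier columns. Conversely, (5) vanishes for such a vector and for $w_i=0$.

Finally, for $j<i$ we have $\nabla_{w_j}J_i=2(w_j^TAw_i)w_i+2(w_j^Tw_i)Aw_i$, which is zero at these points. For $j>i$, $J_i$ does not depend on $w_j$. ■

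### B. Proof of Theorem 2

Let $w_j=\pm\phi_j$ for $j<i$, and put $\gamma=\sum_{r\ge i}\lambda_ra_r^2$. Then $\tau\ge\gamma$ and $\sigma\ge\gamma/\lambda_i$, and the second inequality is strict unless $w_i$ is a multiple of $\phi_i$. Hence

$$J_i=\sigma\tau-2\gamma\ge\gamma^2/\lambda_i-2\gamma\ge-\lambda_i .$$

Equality throughout holds exactly when $\gamma=\lambda_i$ and $w_i$ is a multiple of $\phi_i$, that is, when $w_i=\pm\phi_i$.

For stability we use Lyapunov's linearization theorem [7, Theorem 4.7]. An equilibrium of a continuously differentiable field is asymptotically stable if all eigenvalues of its Jacobian have negative real part, and unstable if one has positive real part.

By (3), the Jacobian of (4) is block triangular. When $w_j=\pm\phi_j$ for $j<i$, equation (5) shows that its $i$th diagonal block has entries

$$\delta_{rs}(2\theta_r\lambda_r-\lambda_r\sigma-\tau)-2(\lambda_r+\lambda_s)a_ra_s .$$

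At $W^*$ this block is diagonal. Its entries are $-(\lambda_r+\lambda_i)$ for $r<i$, $-4\lambda_i$ for $r=i$, and $\lambda_r-\lambda_i$ for $r>i$. All are negative.

At any other equilibrium, take the first $i$ with $w_i\ne\pm\phi_i$. By Theorem 1, $w_i$ is either zero or a unit eigenvector with eigenvalue $\lambda<\lambda_i$. In both cases $a_i=0$, so row $i$ of the block vanishes off the diagonal. Its diagonal entry, $2\lambda_i$ or $\lambda_i-\lambda$, is therefore a positive eigenvalue. ■

### C. Proof of Theorem 3

Write $w=w_k^1$, $\sigma=\|w\|^2$, and $\tau=w^TA_kw\in[0,L\sigma]$. Assume inductively that $\sigma\le\alpha$. We have $w_{k+1}^1=Mw$ with the symmetric matrix

$$M=(1-\eta_k\tau)I+\eta_k(2-\sigma)A_k .$$

If $\sigma\ge2$, the eigenvalues of $M$ lie in $[1-2\eta_kL(\sigma-1),\,1]\subset[-1,1]$, so $\|Mw\|^2\le\alpha$. If $\sigma<2$, they lie in $[0,\,2-\sigma/2]$ because $\eta_kL\le1/2$. In that case $\|Mw\|^2\le\sigma(2-\sigma/2)^2\le64/27<\alpha$. ■
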